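# Multistage Optimization under Probabilistic Envelope Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic envelope constraint prescribes a confidence level for every magnitude of constraint violation. For one static linear inequality with Gaussian noise, it is known to be equivalent to a deterministic comprehensive robust constraint. We extend this link to any loss that is jointly convex in the decisions and in Gaussian noise, with any number of stages and unrestricted nonanticipative policies. An envelope has only two obstructions: its comprehensive robust counterpart, and one chance constraint at confidence $1/2$. For envelopes that start at confidence $\Phi(1)\approx0.84$ or higher, the largest admissible noise level is within universal factors of the smaller of the two corresponding levels. The gap between our bounds tends to $2$ as the starting confidence tends to one, and this is optimal.

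The main tool is a nonanticipative Gaussian isoperimetric inequality. At a single confidence level, nonanticipativity costs nothing. At all levels simultaneously, it costs at most $(1+o(1))\sqrt{2\log\log r}$ extra standard deviations at level $\Phi(r)$, and no smaller leading constant works for all horizons. Given a median policy and a robust policy, the construction can be run online, up to failure probability $\epsilon$ and one more standard deviation, with a number of simulations polynomial in the horizon and in $\log(1/\epsilon)$.

*Subject classifications:* Programming: Stochastic; Dynamic programming/optimal control.

## 1. Introduction

A chance constraint limits how often a loss exceeds a target, and leaves the size of the excess unrestricted. Xu et al. (2012) proposed to impose a chance constraint at every size of the excess, and called this a *probabilistic envelope constraint*. For a linear inequality with Gaussian noise, they proved that the whole family is equivalent to one *comprehensive robust* constraint in the sense of Ben-Tal et al. (2006). Such a constraint is deterministic: it bounds the loss at each noise vector by a penalty that depends on the length of that vector.

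Their theorem concerns a single inequality and decisions made before any noise is seen. In inventory, dispatch and control, many inequalities must hold together, and decisions react to the noise. The static argument then fails in both directions. A Gaussian vector of dimension $n$ has length about $\sqrt n$, so a robust guarantee gives only a dimension-dependent probabilistic one. Conversely, the loss of an adaptive policy need not be convex in the noise, so a high probability of success says nothing about any particular noise vector. Moreover, different confidence levels call for different policies, while an envelope must be met by one.

We work in the following setup.

**Condition 1 (General Setup).**

- The noise $\delta=(\delta_1,\dots,\delta_n)$ is standard Gaussian and is revealed one coordinate at a time.
- A *policy* is a Borel map $y=(y_0,\dots,y_n)$, where the finite-dimensional vector $y_k$ depends only on $\delta_1,\dots,\delta_k$.
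- The loss $f(y,\delta)\in\mathbb R\cup\{+\infty\}$ is Borel and jointly convex.

Our main result (Theorem 5) compares three numbers. They are the largest noise levels $\theta_E$, $\theta_R$ and $\theta_M$ at which one can satisfy the envelope, its comprehensive robust counterpart, and the zero-violation constraint with probability $1/2$. If the envelope starts at confidence $\Phi(1)$ or higher, then

$$\Big(\frac1{\theta_M}+\frac4{\theta_R}\Big)^{-1}\le\theta_E\le\min\{\theta_M,\,10\,\theta_R\}.$$

The constants $4$ and $10$ can be replaced by numbers that tend to $1$ as the starting confidence tends to one. Nothing depends on the horizon, the dimension or the loss. Thus, up to these factors, the median is the only probabilistic information needed to decide whether an entire tail can be controlled.

The lower bound is constructive. We split the noise online into a part on which the median policy succeeds and a short remainder, which is passed to the robust policy. If the future were known, a nearest-point projection would do this, and the Gaussian isoperimetric inequality would bound the remainder at all levels. We show that without such knowledge the price is governed by the law of the iterated logarithm (Theorems 2 and 7).

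Readers familiar with concentration of measure will recognize several ingredients. The couplings of Marton (1996) and Talagrand (1996) are nonanticipative (see Backhoff et al. 2017), and so is the tensorization of Maurey's (1991) infimal convolution inequality. Etesami et al. (2020) and Beigi et al. (2025) give efficient algorithms of this kind, which control the typical displacement. Here we need one map with the optimal tail at every level. We obtain it by combining the transport proof of the Prékopa–Leindler inequality with the mixture boundaries of Robbins and Siegmund (1970). Our lower bound is akin to that of Farrell (1964) for sequential tests. The passage from probability to robustness uses Ehrhard's (1983) inequality; van Handel (2018) gives a related game-theoretic view of that inequality.

In linear-quadratic control, links between risk sensitivity and robustness go back to Jacobson (1973) and Glover and Doyle (1988), and Bernstein and Haddad (1989) combine average and worst-case criteria. Adding a robust correction to a nominal trajectory is the idea of tube control (Mayne et al. 2005). Guigues and Henrion (2017) treat dynamic joint chance constraints within linear decision rules. Kurtz and van Parys (2026) and Farzaneh and Simeone (2026) obtain guarantees at several confidence levels for a single decision. We know of no earlier dimension-free characterization of the envelopes attainable by unrestricted policies.

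### Organization

Section 2 gives the formulation. Section 3 states the isoperimetric results and the deterministic re-formulation. Section 4 treats computation, and Section 5 treats sharpness. Section 6 shows that, for norm costs, one policy is nearly optimal at all confidence levels from $\Phi(1)$ upward. The longer proofs are in the appendices.

### Notation

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for standard Gaussian measure. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $\bar\Phi=1-\Phi$. A *filter* is a Borel map $\xi:\mathbb R^n\to\mathbb R^n$ whose $k$th coordinate depends only on the first $k$ coordinates of its argument.

## 2. Formulation and motivating examples

Let $t:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be nondecreasing, with $t(0)$ finite. At noise level $\theta>0$, we seek a policy that satisfies

$$\textbf{Envelope Constraint:}\qquad \mathbb P\big(f(y(\delta),\theta\delta)\le t(r)\big)\ge\Phi(r),\quad\forall r\ge0.\tag{E}$$

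This includes the form used by Xu et al. (2012), namely $\mathbb P(f\le s)\ge\mathfrak P(s)$ for all $s\ge0$, where $\mathfrak P$ is nondecreasing and right-continuous with values in $[1/2,1)$. Indeed, take $t(r)=\inf\{s\ge0:\mathfrak P(s)\ge\Phi(r)\}$.

We say that the envelope *starts at $r_0$* if $t$ is constant on $[0,r_0]$. In the form above, this means $\mathfrak P(0)\ge\Phi(r_0)$. If, in addition, $t=+\infty$ on $(r_0,\infty)$, then (E) is a *single chance constraint*.

Correlated Gaussian noise reduces to Condition 1 through its Cholesky factor. Stages at which several coordinates are revealed correspond to empty vectors $y_k$.

### 2.1. Example 1: Group constraints with recourse

Fix a design vector $x$, and let

$$f(y,\delta)=\max_i\big\{b_i-a_i^\top y-(c_i+B_ix)^\top\delta\big\}.$$

Then (E) is a joint envelope for a multistage linear program with fixed recourse and arbitrarily correlated rows. Our results apply to each $x$. One row and no recourse gives the Gaussian model of Xu et al. (2012).

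The levels can conflict. For $f=\max\{y_0/L,\ \delta_1-y_0\}$ with $L>0$, level $r$ alone can be met with loss $r/(L+1)$. Meeting level $0$ with loss $0$ forces $y_0=0$, and the loss at level $r$ is then $r$. So an envelope cannot be checked one level at a time.

### 2.2. Example 2: Steering with least effort

Let $y_1,\dots,y_n$ be scalars, and put

$$f(y,\delta)=\begin{cases}|y|&\text{if }\sum_k(\delta_k+y_k)\ge0,\\+\infty&\text{otherwise.}\end{cases}\tag{1}$$

The policy $y=0$ has zero loss with probability $1/2$. The policy $y=-\delta$ has loss $|\delta|$ for every $\delta$. The policy $y_k=r/\sqrt n$ has loss $r$ with probability $\Phi(r)$. These facts suggest that the envelope $t(r)=r$ is attainable. Section 5 shows that it is not, once $n$ is large.

## 3. Deterministic re-formulation of multistage envelope constraints

### 3.1. Comprehensive robust and median constraints

We compare (E) with two requirements, each of which may be met by its own policy:

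$$\textbf{Comprehensive Robust Constraint:}\qquad f(y(\delta),\theta\delta)\le t(|\delta|),\quad\forall\delta\in\mathbb R^n;\tag{R}$$

$$\textbf{Median Constraint:}\qquad \mathbb P\big(f(y(\delta),\theta\delta)\le t(0)\big)\ge1/2.\tag{M}$$

Let $\theta_E$, $\theta_R$ and $\theta_M$ be the suprema of the levels at which (E), (R) and (M) are feasible. We use the conventions $\sup\emptyset=0$, $1/0=\infty$ and $1/\infty=0$.

### 3.2. Probabilistic bounds for nonanticipative filters

The Gaussian isoperimetric inequality (Borell 1975, Sudakov and Tsirelson 1978) states that the $r$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+r)$. For a fixed $r$, the usual induction on dimension can be carried out online.

**THEOREM 1 (One Level).** *Let $A\subset\mathbb R^n$ be Borel with $\gamma(A)>\Phi(a)$, and let $r\ge0$. There is a filter $\xi$ such that $|\delta-\xi(\delta)|\le r$ everywhere and $\mathbb P(\xi(\delta)\in A)\ge\Phi(a+r)$.*

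This filter depends on $r$. For an envelope we need one filter for all $r$. Appendix A defines two explicit nondecreasing functions $\rho_1,\rho_2$, which depend on no data and satisfy

$$\rho_1(r)\le4\max\{r,1\},\qquad \rho_2(r)\le r+(1+o(1))\sqrt{2\log\log r}\quad(r\to\infty).\tag{2}$$

**THEOREM 2 (All Levels).** *Let $\rho\in\{\rho_1,\rho_2\}$, and let $A\subset\mathbb R^n$ be Borel with $\gamma(A)>2/5$. There is a filter $\xi$ with values in $A$ such that*

$$\mathbb P\big(|\delta-\xi(\delta)|\le\rho(r)\big)\ge\Phi(r),\quad\forall r\ge0.$$

Neither theorem assumes that $A$ is convex. This matters because $A$ will be the success set of an arbitrary policy.

### 3.3. Re-formulation of envelope constraints

We first show that an envelope yields a robust policy with the same penalty.

**THEOREM 3 (From Envelope to Robustness).** *Assume Condition 1. Suppose that the envelope starts at $r_0$ and that (E) is feasible at level $\theta$. Then (R) is feasible at level $\theta/K$ in each of the following cases:*

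*(a) $r_0\ge1$ and $K>10$;*

*(b) $K>1$, and $r_0$ exceeds a threshold depending only on $K$;*

*(c) $K>1$, $r_0>0$, and (E) is a single chance constraint.*

The converse needs the median constraint as well.

**THEOREM 4 (From Robustness to Envelope).** *Assume Condition 1, and let $\rho\in\{\rho_1,\rho_2\}$.*

*(a) Suppose that $y^0$ satisfies (M) at level $\theta_0$ and that $y^1$ satisfies (R) at level $\theta_1$. Put $\theta=(1/\theta_0+1/\theta_1)^{-1}$. Then some policy satisfies*

$$\mathbb P\big(f(y(\delta),\theta\delta)\le t(\rho(r))\big)\ge\Phi(r),\quad\forall r\ge0.$$

*(b) Suppose that $f$ is positively homogeneous, that $\mathbb P(f(y^0(\delta),\delta)\le M)\ge1/2$, and that $y^1$ satisfies (R) at level $1$. Then some policy satisfies*

$$\mathbb P\big(f(y(\delta),\delta)\le M+t(\rho(r))\big)\ge\Phi(r),\quad\forall r\ge0.$$

*Proof:* For (a), apply Theorem 2 to $A=\{\delta:f(y^0(\delta),\theta_0\delta)\le t(0)\}$. Put $\lambda=\theta/\theta_0$ and $\xi=\xi(\delta)$, and define

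$$y(\delta)=\lambda\,y^0(\xi)+(1-\lambda)\,y^1(\delta-\xi).\tag{3}$$

This is a policy because $\xi$ is a filter. Since $\theta\delta=\lambda\theta_0\xi+(1-\lambda)\theta_1(\delta-\xi)$, convexity gives

$$f(y(\delta),\theta\delta)\le\lambda t(0)+(1-\lambda)t(|\delta-\xi|)\le t(|\delta-\xi|).$$

Theorem 2 now gives (a). For (b), let $A$ be the set where $y^0$ has loss at most $M$. Take $y=y^0(\xi)+y^1(\delta-\xi)$ and use the subadditivity of $f$. Q.E.D.

**THEOREM 5 (Main Result).** *Assume Condition 1, and let the envelope start at $r_0$. Then*

$$\Big(\frac1{\theta_M}+\frac{K_1}{\theta_R}\Big)^{-1}\le\theta_E\le\min\{\theta_M,\ K_2\,\theta_R\}\tag{4}$$

*in each of the following cases:*

*(a) $r_0\ge1$, $K_1=4$ and $K_2=10$;*

*(b) $K_1=K_2=K>1$, and $r_0$ exceeds a threshold depending only on $K$;*

*(c) $K_1=K_2=1$, $r_0>0$, and (E) is a single chance constraint.*

*Proof:* The upper bound follows from Theorem 3 and the fact that (E) implies (M).

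For the lower bound, let $y^1$ satisfy (R) at level $\theta_1$. Then $\delta\mapsto y^1(\delta/K)$ satisfies (R) at level $\theta_1/K$, with penalty $t(r/K)$. If (M) is feasible at level $\theta_0$, Theorem 4(a) gives the envelope $t(\rho(r)/K)$ at level $(1/\theta_0+K/\theta_1)^{-1}$.

By (2), we have $\rho(r)\le Kr$ for all $r\ge r_0$, with $\rho=\rho_1$ and $K=4$ in case (a), and with $\rho=\rho_2$ in case (b). This gives (E) for $r\ge r_0$. The constraints for $r<r_0$ follow from the one for $r_0$.

In case (c), fix $K>1$. Use (3) with the filter of Theorem 1 for radius $Kr_0$ and $a=-(K-1)r_0$. With probability at least $\Phi(r_0)$, both terms in the convexity bound are at most $t(0)$. Let $K\downarrow1$. Q.E.D.

## 4. Computational tractability

The filter of Theorem 2 involves conditional probabilities of $A$. One might expect that guarantees at probability $\epsilon$ require estimating them to accuracy $\epsilon$. In fact, additive accuracy of order $1/n$ suffices.

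**THEOREM 6.** *Let $\rho\in\{\rho_1,\rho_2\}$ and $0<\epsilon<1/2$. Suppose that we can sample Gaussian variables, also conditioned on intervals, and test membership in a Borel set $A$ with $\gamma(A)\ge1/2$. There is a randomized online algorithm that outputs $\xi_k$ after seeing $\delta_k$ and satisfies*

$$\mathbb P\big(\xi\in A,\ |\delta-\xi|\le\rho(r)+1\big)\ge\Phi(r)-\epsilon,\quad\forall r\ge0.$$

*It uses $O(n^5\log^2(n/\epsilon))$ membership tests and $O(n^2)$ evaluations of the fixed function $g$ of two variables defined in Appendix A.*

In Theorem 4, a membership test is one simulation of $y^0$. So, given $y^0$ and $y^1$, the conclusions of that theorem can be attained online, with $\rho(r)+1$ in place of $\rho(r)$ and $\Phi(r)-\epsilon$ in place of $\Phi(r)$. No structure is required of $y^0$.

**Remark 1.** We do not claim that optimal policies for (M) or (R) are easy to find. In Example 1, restricting $y^1$ to affine rules turns (R) into comprehensive robust linear constraints, to which Theorem 7 of Xu et al. (2012) applies. The combined policy is still nonlinear, and it retains the benefit of a nonlinear $y^0$.

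## 5. Sharpness

The iterated logarithm in (2) is necessary, already for a half-space.

**THEOREM 7.** *Let $0\le a<1$ and $C\ge0$. For all sufficiently large $n$, no policy for the loss (1) satisfies*

$$\mathbb P\Big(f(y(\delta),\delta)\le r+a\sqrt{2\log\log r}+C\Big)\ge\Phi(r),\quad\forall r\ge3.$$

A filter into $\{x:\sum_kx_k\ge0\}$ gives the policy $y=\xi(\delta)-\delta$. Hence the leading term of $\rho_2(r)-r$ cannot be reduced in Theorem 2. It cannot be reduced in Theorem 4(b) either, since Example 2 satisfies its hypotheses with $M=0$ and $t(r)=r$. Each level of that example can be met separately with no shift. The shift is therefore exactly the price of using one policy for all levels.

The factor $2$ that remains in (4) when $K_1=K_2=1$ is also necessary.

**PROPOSITION 1.** *Let $r_0>0$ and $t(r)=(r-r_0)_+$. There is a loss with $\theta_E=\min\{\theta_M,\theta_R\}=1$. There is also a sequence of losses with $\theta_M\to1$, $\theta_R\to1$ and $\limsup\theta_E\le1/2$.*

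*Proof:* For the first claim take $f=\delta_1-r_0$. For the second, write $\delta=(\delta_1,\delta')\in\mathbb R\times\mathbb R^n$ and take

$$f=(\delta_1)_++r_0|\delta'|/\sqrt n-r_0.$$

Then $\theta_R=(1+r_0^2/n)^{-1/2}$. Since $|\delta'|/\sqrt n\to1$ in probability, $\theta_M\to1$. For the same reason, the constraint at $r=r_0$ requires $2\theta r_0\le r_0$ in the limit. Q.E.D.

## 6. One policy for all confidence levels

Example 1 shows that levels can conflict by an arbitrarily large factor. For regulation problems, the conflict is bounded. Let $f(y,\delta)=\|Dy+B\delta\|$, for matrices $D,B$ and any norm. Define

$$q(r)=\inf\{s:\text{ some policy has }\mathbb P(f\le s)\ge\Phi(r)\},\qquad \Gamma=\inf_y\sup_{|\delta|\le1}f(y(\delta),\delta).$$

Thus $q(r)$ is the best value-at-risk when the policy may be tuned to the level.

**COROLLARY 1.** *For this loss, $\max\{q(0),r\Gamma\}\le q(r)\le q(0)+r\Gamma$ for all $r\ge0$. If $\Gamma>0$, there is one policy such that*

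$$\mathbb P\big(f(y(\delta),\delta)\le18\,q(r)\big)\ge\Phi(r),\quad\forall r\ge1.$$

## 7. Conclusion

For a jointly convex loss and Gaussian noise, the link between envelope constraints and comprehensive robustness survives full adaptivity. It requires one added median constraint and, for envelopes starting at $r_0\ge1$, a universal change of noise level. The limiting factor $2$ and the shift $\sqrt{2\log\log r}$ are sharp. We have not optimized the constants $4$, $10$ and $18$. Our results concern one envelope on one loss, which may be the maximum of many rows. Separate envelopes on many losses, and the mean-variance noise model, remain open.

## Appendix A: Proofs of results in Section 3.2

By inner regularity, we may replace $A$ by a compact subset that satisfies the same strict measure bound. Put

$$m_k(x_1,\dots,x_k)=\mathbb P\big((x_1,\dots,x_k,\delta_{k+1},\dots,\delta_n)\in A\big).$$

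These functions are upper semicontinuous, by Fatou's lemma. They satisfy $m_0=\gamma(A)$, $m_n=\mathbf 1_A$ and $m_{k-1}(\cdot)=\mathbb E\,m_k(\cdot,Z)$. The objectives maximized below are jointly upper semicontinuous, and are either coercive or restricted to a compact interval. We take the largest maximizer, which is a Borel function of the parameters.

### A.1. Proof of Theorem 1

Let $z_k=\Phi^{-1}(m_k(\xi_1,\dots,\xi_k))$ and $b_0=r$. On seeing $\delta_k$, choose $\xi_k$ with $|\xi_k-\delta_k|\le b_{k-1}$ to maximize $z_k+b_k$, where $b_k^2=b_{k-1}^2-(\xi_k-\delta_k)^2$.

Given the past, the planar set $C=\{(x,w):w<\Phi^{-1}(m_k(\xi_1,\dots,\xi_{k-1},x))\}$ has measure $\Phi(z_{k-1})$. If $(\delta_k,w)$ is within distance $b_{k-1}$ of a point of $C$, then $w<z_k+b_k$. The isoperimetric inequality in the plane therefore gives

$$\mathbb E\big[\Phi(z_k+b_k)\mid\delta_1,\dots,\delta_{k-1}\big]\ge\Phi(z_{k-1}+b_{k-1}).$$

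Finally, $\Phi(z_n+b_n)=\mathbf 1_A(\xi)$. Q.E.D.

### A.2. The functions $g$, $\rho_1$ and $\rho_2$

For a measure $F$ of mass $2/5$ on $(0,1)$, define

$$G(u,\beta)=\int\exp(\lambda\beta-\lambda^2u/2)\,dF(\lambda),\qquad u\ge0,\ \beta\in\mathbb R.$$

The map $G(u,\cdot)$ is an increasing bijection onto $(0,\infty)$. Let $g(u,\cdot)$ be its inverse, and set $g(u,0)=-\infty$. Implicit differentiation gives $0<\partial_ug<1/2$. Put

$$c(u)=g(u,1),\qquad\Psi(R)=R^2/2-c(R^2),\qquad\rho(r)=\Psi^{-1}\big(-\log\bar\Phi(r)\big).$$

The function $\Psi$ is strictly increasing, with $\Psi(0)<0$. We use two measures $F$. In both cases, the estimates below show that $\Psi(R)\to\infty$, so $\rho$ is well defined.

For $\rho_1$, let $F$ be an atom at $1/2$. Then $e^{-\Psi(R)}=6.25\,e^{-R^2/4}$. We have $6.25\,e^{-4r^2}\le\bar\Phi(r)$ at $r=1$. The inequality persists for $r>1$, because $\varphi(r)/\bar\Phi(r)\le r+1/r\le8r$. This proves the first bound in (2).

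For $\rho_2$, let

$$F((0,\lambda])=\frac{2/5}{\log(e+\log(1/\lambda))},\qquad0<\lambda<1.$$

Fix $\eta>0$, and put $\beta=(1+\eta)\sqrt{2u\log\log u}$. On the interval $[\beta/u,\ \beta/u+u^{-1/2}]$, the exponent in $G(u,\beta)$ is at least $(1+\eta)^2\log\log u-1/2$. For large $u$, the density of $F$ on this interval is at least

$$\frac{2/5}{2(\beta/u)(\log u)(\log\log u)^2},$$

so the interval has mass at least $(\log u)^{-1-o(1)}$. Thus $G(u,\beta)\to\infty$, and therefore $c(u)\le(1+o(1))\sqrt{2u\log\log u}$. Since $-\log\bar\Phi(r)=r^2/2+O(\log r)$, the second bound in (2) follows.

### A.3. Proof of Theorem 2

The key step is one-dimensional.

**LEMMA 1.** *Let $m:\mathbb R\to[0,1]$ be Borel, with $\mathbb E\,m(Z)\ge G(u,\beta)$. Define*

$$\psi(x)=\sup_{z}\Big\{g\big(u+(z-x)^2,m(z)\big)-\beta-\tfrac12(z-x)^2\Big\}.$$

*Then $\mathbb E\,e^{-\psi(Z)}\le1$.*

*Proof:* Since $m$ is positive somewhere, $\psi$ is locally bounded below. With $\Delta=(z-x)^2$, the expression in braces is at most $c(u+\Delta)-\Delta/2-\beta$. This bound is at most $c(u)-\beta$, and it tends to $-\infty$ as $\Delta\to\infty$. So, locally in $x$, only bounded $z$ matter. Each finite term has $x$-derivative at most $|z-x|$ in absolute value. Hence $\psi$ is continuous and bounded above.

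Replace $\psi$ by $\max\{\psi,-N\}$. By monotone convergence, it suffices to treat this bounded continuous function. For all $x$ and $z$ it satisfies

$$m(z)\le G\big(u+\Delta,\ \beta+\psi(x)+\Delta/2\big)=\int e^{\lambda\beta-\lambda^2u/2}\;e^{\lambda\psi(x)+\lambda(1-\lambda)(z-x)^2/2}\,dF(\lambda).\tag{5}$$

Let $J=\mathbb E\,e^{-\psi(Z)}$. Let $S$ be the increasing $C^1$ bijection of $\mathbb R$ that transports the density $\varphi$ to the density $e^{-\psi}\varphi/J$. Thus

$$e^{-\psi(S(z))}\varphi(S(z))S'(z)=J\varphi(z).$$

We use the identity $(1-\lambda)z^2+\lambda S^2-\lambda(1-\lambda)(z-S)^2=((1-\lambda)z+\lambda S)^2$ and the inequality $(S')^\lambda\le1-\lambda+\lambda S'$. For every $\lambda\in(0,1)$, they give

$$\int e^{\lambda\psi(S)+\lambda(1-\lambda)(z-S)^2/2}\varphi(z)\,dz=J^{-\lambda}\int(S')^\lambda\,\varphi\big((1-\lambda)z+\lambda S\big)\,dz\le J^{-\lambda}.$$

The map $S$ does not depend on $\lambda$. We may therefore put $x=S(z)$ in (5) and integrate against $\varphi$. This yields

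$$G(u,\beta)\le\mathbb E\,m(Z)\le G(u,\beta-\log J).$$

Hence $J\le1$. Q.E.D.

*Proof of Theorem 2:* Start with $u_0=\beta_0=0$, so that $G(u_0,\beta_0)=2/5\le m_0$. On seeing $\delta_k$, choose $\xi_k$ to maximize $\beta_k-u_k/2$, where

$$u_k=u_{k-1}+(\xi_k-\delta_k)^2,\qquad\beta_k=g\big(u_k,m_k(\xi_1,\dots,\xi_k)\big).$$

Suppose that $m_{k-1}(\xi_1,\dots,\xi_{k-1})\ge G(u_{k-1},\beta_{k-1})$. Then the maximum is finite, and it is attained by the coercivity noted in Lemma 1. It follows that $m_k(\xi_1,\dots,\xi_k)=G(u_k,\beta_k)>0$, so the construction continues. At the last step $m_n(\xi)>0$. Thus $\xi\in A$ for every $\delta$, and $\beta_n=c(u_n)$.

By Lemma 1, $\exp(u_k/2-\beta_k)$ is a supermartingale starting at $1$. Since $u_n=|\delta-\xi|^2$, we obtain

$$\mathbb E\exp\Psi(|\delta-\xi|)\le1.$$

Markov's inequality gives $\mathbb P(|\delta-\xi|>\rho(r))\le\bar\Phi(r)$. Q.E.D.

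## Appendix B: Proof of Theorem 3

A *drift* is a Borel map $v:\mathbb R^n\to\mathbb R^n$ such that $v_k(x)$ depends only on $x_1,\dots,x_{k-1}$. Let $\mathbb P_v$ be the law of the sequence $\xi_k=v_k(\xi)+Z_k$, where the $Z_k$ are independent standard normal variables. Its density with respect to $\gamma$ is $\exp(v(x)^\top x-|v(x)|^2/2)$.

The next lemma is a standard time change. Smith and Thakurta (2022) prove a version of its last assertion.

**LEMMA 2.** *For every drift $v$, there is a probability space carrying a standard Gaussian vector $\xi$ and a standard Brownian motion $W$ such that*

$$\mathbb P_v(E)=\mathbb E\big[e^{W(R^2)-R^2/2};\ \xi\in E\big]$$

*for all $R>0$ and all Borel $E\subset\{|v|\le R\}$. Consequently, any Borel set $E$ with $\gamma(E)\le\bar\Phi(r)$ satisfies $\mathbb P_v(E\cap\{|v|\le R\})\le\bar\Phi(r-R)$.*

*Proof:* Let $X$ be a Brownian motion, and put $\xi_k=X(k)-X(k-1)$. Let $H=v_k(\xi)$ on $(k-1,k]$ for $k\le n$, and $H=1$ on $(n,\infty)$. By the Dambis–Dubins–Schwarz theorem, $\int_0^sH\,dX=W(\int_0^sH^2)$ for a Brownian motion $W$. On $\{|v|\le R\}$ we have

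$$W(R^2)=v^\top\xi+X(n+R^2-|v|^2)-X(n).$$

Conditioning on the path up to time $n$ proves the identity.

The variable $W(R^2)/R$ is standard normal. Among events of probability at most $\bar\Phi(r)$, the expectation is therefore largest on $\{W(R^2)>Rr\}$. There it equals $\bar\Phi(r-R)$. Q.E.D.

We next show that success with probability above $1/2$ against all drifts gives a deterministic guarantee. We use Ehrhard's (1983) inequality: for convex sets $C,C'$ of positive measure and $0<\lambda<1$,

$$\Phi^{-1}\big(\gamma(\lambda C+(1-\lambda)C')\big)\ge\lambda\Phi^{-1}(\gamma(C))+(1-\lambda)\Phi^{-1}(\gamma(C')).$$

**LEMMA 3.** *Assume Condition 1, and let $\tau:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be nondecreasing. Suppose that a policy $y$ satisfies*

$$\inf_v\ \mathbb P_v\big(f(y(\xi),\xi)\le\tau(|v(\xi)|)\big)>1/2,$$

*where the infimum is over drifts. Then, for every $\eta>0$, some policy $y'$ satisfies $f(y'(\delta),\delta)\le\tau(|\delta|+\eta)$ for all $\delta$.*

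*Proof:* Let $\Lambda=(\eta/\sqrt n)\mathbb Z$. For histories $h_k=(y_0,\delta_1,y_1,\dots,\delta_k,y_k)$ and $u\ge0$, define backward

$$U_n(h_n,u)=\mathbf 1\{f(h_n)\le\tau(\sqrt u)\},$$

$$V_k(h_{k-1},\delta_k,u)=\sup_{y_k}U_k(h_k,u),\qquad U_{k-1}(h_{k-1},u)=\inf_{w\in\Lambda}\mathbb E\,V_k(h_{k-1},w+Z,u+w^2).$$

*Step 1: concavity.* We claim that $\Phi^{-1}\circ U_k$ and $\Phi^{-1}\circ V_k$ are concave in the history for each fixed $u$. For extended values, the concavity inequality is required when both values exceed $-\infty$.

The claim holds for $U_n$ because $f$ is convex. It is preserved by partial suprema and by infima. For the expectation, consider the convex planar sets

$$C_h=\{(z,b):b<\Phi^{-1}(V_k(h,w+z,u+w^2))\}.$$

They satisfy $\gamma(C_h)=\mathbb E\,V_k(h,w+Z,u+w^2)$ and $\lambda C_h+(1-\lambda)C_{h'}\subset C_{\lambda h+(1-\lambda)h'}$. Ehrhard's inequality gives the claim. It also follows that $V_k$ is quasiconcave in $\delta_k$, so the expectations are well defined.

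*Step 2: the initial value.* Run the same recursion with the given policy in place of each supremum. The resulting functions are Borel in the noise and are bounded above by $U_k$. Since $\Lambda$ is countable, nearly minimizing values of $w$ can be chosen measurably, and these choices define a drift. The hypothesis therefore gives $U_0(y_0,0)>1/2$.

*Step 3: a policy on the lattice.* Suppose that $U_{k-1}(h,u)>1/2$, and fix $w\in\Lambda$. Write $V(\cdot)=V_k(h,\cdot,u+w^2)$. If $V(w)\le1/2$, concavity would give $V(w+z)+V(w-z)\le1$ for all $z$. Then $\mathbb E\,V(w+Z)\le1/2$, which is a contradiction. Hence some $y_k$ has $U_k((h,w,y_k),u+w^2)>1/2$.

Induction gives a nonanticipative map $y'$ on $\Lambda^n$ with $f(y'(w),w)\le\tau(|w|)$.

*Step 4: interpolation.* For $\delta\in\mathbb R^n$, round each coordinate independently to a neighboring lattice point, preserving its mean. Call the result $\tilde\delta$, and set $y'(\delta)=\mathbb E\,y'(\tilde\delta)$. This is a continuous policy. Since $|\tilde\delta-\delta|\le\eta$, Jensen's inequality completes the proof. Q.E.D.

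*Proof of Theorem 3:* Absorb $\theta$ into $f$, and let $y$ satisfy (E). Fix $L>1$ and $\kappa>1$, and put $\tau(x)=t(Lx)$ and $x_j=\kappa^jr_0/L$.

Split the event $\{f>\tau(|v|)\}$ according to whether $|v|\le x_0$ or $x_j<|v|\le x_{j+1}$. In the first case $f>t(r_0)$. In the second case $f>t(\kappa^jr_0)$. By (E) and Lemma 2, every drift satisfies

$$\mathbb P_v\big(f>\tau(|v|)\big)\le\bar\Phi\big(r_0(1-1/L)\big)+\sum_{j\ge0}\bar\Phi\big(\kappa^jr_0(1-\kappa/L)\big).\tag{6}$$

In each case we choose $L<K$ so that this probability is bounded by a number below $1/2$.

- In case (a), take $L=10$ and $\kappa=2$. The right side of (6) is at most $\bar\Phi(0.9)+\sum_{j\ge0}\bar\Phi(0.8\cdot2^j)<0.46$.
- In case (b), take $1<\kappa<L<K$. The right side tends to $0$ as $r_0\to\infty$.
- In case (c), take $1<L<K$. Failure is impossible when $|v|>x_0$, so only the first term is needed, and it is below $1/2$.

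Choose $\eta>0$ so small that $L(x+\eta)\le\max\{r_0,Kx\}$ for all $x\ge0$. Since $t$ is constant on $[0,r_0]$, Lemma 3 gives a policy with $f(y'(\delta),\delta)\le t(K|\delta|)$ for all $\delta$. Then $\delta\mapsto y'(\delta/K)$ satisfies (R) at level $1/K$. Q.E.D.

## Appendix C: Proof of Theorem 6

Put $L=\sqrt{2\log(25n)}$, and replace $A$ by $A\cap[-L,L]^n$. Then $\gamma(A)\ge0.46$. Define $m_k$ as in Appendix A, and put $\eta=0.02/n$. Partition $[-L,L]$ into $O(\sqrt{n\log(2n)})$ cells of length at most $1/\sqrt n$. Start with $u_0=\beta_0=0$.

*Sampling.* At step $k$, before using $\delta_k$, do the following for each cell $I$.

1. Draw $O(n\log(n/\epsilon))$ points $x$ from the Gaussian law conditioned on $I$.
2. Estimate $m_k(\xi_1,\dots,\xi_{k-1},x)$ at each point by $O(n^2\log(n/\epsilon))$ simulations.
3. Retain the point $x_I$ with the largest estimate, and call this estimate $\hat m_I$.

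A $[0,1]$-valued variable is at least its mean minus $\eta$ with probability at least $\eta$. Combine this with Hoeffding's inequality and a union bound. With conditional probability at least $1-\epsilon/n$, every cell satisfies

$$\hat m_I\ge\bar m_I-2\eta,\qquad m_k(\xi_1,\dots,\xi_{k-1},x_I)\ge\hat m_I-\eta,\tag{7}$$

where $\bar m_I$ is the Gaussian average of $m_k(\xi_1,\dots,\xi_{k-1},\cdot)$ over $I$. Let $\mathcal E_k$ be the event that (7) holds in steps $1,\dots,k$.

*Selection.* Put $\mu_I=(\hat m_I-\eta-3(n-k)\eta)_+$. Among cells with $\mu_I>0$, choose the one that maximizes $\beta_k-u_k/2$, where

$$u_k=u_{k-1}+\operatorname{dist}(\delta_k,I)^2,\qquad\beta_k=g(u_k,\mu_I).$$

Output $\xi_k=x_I$. If there is no such cell, output the remaining noise unchanged.

*Analysis.* We claim that, on $\mathcal E_k$,

$$m_k(\xi_1,\dots,\xi_k)\ge G(u_k,\beta_k)+3(n-k)\eta.\tag{8}$$

For $k=0$ this follows from $\gamma(A)\ge0.46$. Suppose that (8) holds for $k-1$. Let $\mu$ be the step function equal to $\mu_I$ on $I$ and to zero outside $[-L,L]$. The first inequality in (7) gives

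$$\mathbb E\,\mu(Z)\ge m_{k-1}(\xi_1,\dots,\xi_{k-1})-3(n-k+1)\eta\ge G(u_{k-1},\beta_{k-1}).$$

So a cell with $\mu_I>0$ exists. The second inequality in (7) then gives (8) for $k$.

Since $\partial_ug<1/2$, the selected cell realizes the supremum in Lemma 1 for the function $\mu$. The sampling at step $k$ is independent of $\delta_k$. Hence $\mathbf 1_{\mathcal E_k}\exp(u_k/2-\beta_k)$ is a supermartingale.

On $\mathcal E_n$, inequality (8) gives $\xi\in A$. On this event we also have $\beta_n\le c(u_n)$ and $|\delta-\xi|\le\sqrt{u_n}+1$. Markov's inequality and $\mathbb P(\mathcal E_n)\ge1-\epsilon$ prove the probability bound. Multiplying the numbers of steps, cells, points and simulations gives the stated counts. Q.E.D.

## Appendix D: Proofs of results in Sections 5 and 6

*Proof of Theorem 7:* We first fix finitely many levels that depend only on $a$ and $C$. Put

$$R_j=\kappa^j,\qquad a_j=a\sqrt{2\log\log R_j}+C,\qquad r_j=R_j-a_j.$$

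For $\kappa$ sufficiently large, a Brownian motion almost surely satisfies $W(R_j^2)\ge(a_j+1)R_j$ for infinitely many $j$. This is the lower half of the law of the iterated logarithm along a geometric sequence, and it uses $a<1$.

Choose $J$ so that $r_j\ge3$ for all $j\ge J$ and $\sum_{j\ge J}e^{-R_j}<0.05$. Then choose $J'$ so that

$$\mathbb P\big(W(R_j^2)\ge(a_j+1)R_j\text{ for some }J\le j\le J'\big)\ge0.95.\tag{9}$$

Let $n\ge R_{J'}^2$, and suppose that a policy satisfies the stated envelope. Then $\mathbb P(f>R_j)\le\bar\Phi(r_j)$ for $J\le j\le J'$.

Add an independent standard normal coordinate $\delta_{n+1}$, and delay the controls by one step: $v_1=0$ and $v_{k+1}=y_k$. Put $\xi=\delta+v\in\mathbb R^{n+1}$. The past of $\delta$ can be recovered from the past of $\xi$, so $v$ is a drift and $\xi$ has law $\mathbb P_v$. Define

$$H=\Big\{x:\sum_{k\le n+1}x_k\ge-\sqrt{n+1}\Big\},\qquad E_j=H\cap\{|v|\le R_j\}.$$

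If $f\le R_j$ and $\delta_{n+1}\ge-\sqrt{n+1}$, then $\xi\in E_j$. Therefore

$$\mathbb P_v(E_j^c)\le2\bar\Phi(r_j)\le e^{-r_j^2/2}.$$

Now pass to the probability space of Lemma 2, where $\xi$ is standard Gaussian. Since $e^{W(R_j^2)-R_j^2/2}$ has mean one,

$$\mathbb E\big[e^{W(R_j^2)-R_j^2/2};\ \xi\notin E_j\big]=\mathbb P_v(E_j^c)\le e^{-r_j^2/2}.$$

Using $R_j^2-r_j^2\le2a_jR_j$ and $E_j\subset H$, we obtain

$$\mathbb P\big(\xi\notin H,\ W(R_j^2)\ge(a_j+1)R_j\big)\le e^{-R_j}.$$

Summing over $j$ and using (9) gives $\mathbb P(\xi\notin H)\le0.1$. But this probability equals $\bar\Phi(1)>0.15$, a contradiction. Q.E.D.

*Proof of Corollary 1:* Clearly $q(r)\ge q(0)$. Suppose that $r>0$ and that some policy has $\mathbb P(f\le s)\ge\Phi(r)$. Theorem 3(c) and homogeneity give $\Gamma\le Ks/r$ for every $K>1$. Hence $q(r)\ge r\Gamma$.

For the upper bound, take $M>q(0)$, $\Gamma'>\Gamma$ and $r'>r$. Let $y^0$ have loss at most $M$ on a set $A$ of measure at least $1/2$. Let $y^*$ have loss at most $\Gamma'$ on the unit ball. With the filter of Theorem 1 for radius $r'$, the policy $y^0(\xi)+r'y^*((\delta-\xi)/r')$ has loss at most $M+r'\Gamma'$ with probability at least $\Phi(r)$. Thus $q(r)\le q(0)+r\Gamma$.

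For the last assertion, we build a comprehensive robust policy by the standard doubling device. Replace $y^*$ by its odd part. This preserves the bound $\Gamma'$ and gives $y^*(0)=0$. For $R>0$, define a filter $T_R$ by

$$(T_Rw)_k=\operatorname{sign}(w_k)\,\min\Big\{|w_k|,\ \Big(R^2-\sum_{i<k}w_i^2\Big)_+^{1/2}\Big\}.$$

Put $w^{(0)}=T_1w$, and $w^{(j)}=T_{2^j}w-T_{2^{j-1}}w$ for $j\ge1$. These pieces sum to $w$ and satisfy $|w^{(j)}|\le2^j$. For $j\ge1$, the piece $w^{(j)}$ vanishes when $|w|\le2^{j-1}$. Hence the policy

$$y^1(w)=\sum_{j\ge0}2^j\,y^*\big(2^{-j}w^{(j)}\big)$$

satisfies $f(y^1(w),w)\le\Gamma'\max\{1,4|w|\}$ for all $w$.

Apply Theorem 4(b) with $\rho_1$, $M=q(0)+\Gamma/2$ and $\Gamma'=33\Gamma/32$. For every $r\ge1$, with probability at least $\Phi(r)$ the loss is at most

$$M+16r\Gamma'\le q(0)+17r\Gamma\le18\,q(r).$$

Q.E.D.
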